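# THE SHIFTED ENVELOPE: A SHORT PROOF OF THE COMPLEXITY OF LIPSCHITZ MATRIX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hokanson and Constantine show that the number of samples needed to approximate a function with a given Lipschitz matrix, by another function with that Lipschitz matrix, is exactly a covering number. Their proof, like the classical one for the Lipschitz constant, averages an upper and a lower envelope of the data. Here we give a proof that uses one envelope lowered by a constant. The error estimate is then the Lipschitz condition itself, minimized over the samples. The proof invokes no other result and allows arbitrary domains, singular matrices, and adaptive sampling. We also show that no linear reconstruction can replace the envelope, and we treat the companion theorems on optimization and integration.

**Key words.** Lipschitz matrix, covering number, optimal recovery, information based complexity

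**AMS subject classifications.** 26B35, 41A46, 68Q25

## 1. Introduction.

When each evaluation of a model is expensive, the cost of building a surrogate is governed by the number of evaluations it requires. For Lipschitz functions this number generally grows exponentially with the number of inputs. To record that some directions matter less than others, Hokanson and Constantine [8] attach to a domain $\mathcal D\subset\mathbb R^m$ and a *Lipschitz matrix* $\mathbf L\in\mathbb R^{m\times m}$ the class

$$
\mathcal L(\mathcal D,\mathbf L):=\{f:\mathcal D\to\mathbb R:\ |f(x)-f(x')|\le d(x,x')\ \ \forall x,x'\in\mathcal D\},\qquad d(x,x'):=\|\mathbf L(x-x')\|_2. \tag{1.1}
$$

Their main result [8, Thm. 6.2] identifies the cost of approximation within this class as the *internal covering number* $N_\epsilon(\mathbf L\mathcal D)$: the least number of closed $\epsilon$-balls with centers in $\mathbf L\mathcal D$ that cover $\mathbf L\mathcal D$. This theorem explains why low rank or decaying singular values reduce the cost, and their results on optimization and integration build on it.

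Results of this kind go back to Sukharev [14]. The standard proof encloses $f$ between the largest and smallest Lipschitz functions matching the samples and returns their mean, the *central approximation*; see, e.g., [5] and [7, Thm. 1]. The simplest complete version we know is that of Krieg and Ullrich [9, eqs. (2.5)–(2.8)], which is written for the circle but carries over to (1.1). Returning the value at the nearest sample is easier and has the same worst-case error [7, Thm. 3]. However, its output is generally discontinuous, so it does not prove the theorem, which requires an approximation in $\mathcal L(\mathcal D,\mathbf L)$.

Here we use instead the *shifted envelope*

$$
\tilde f(x)=\min_{j=1,\dots,M}\big[f(x_j)+d(x,x_j)\big]-\epsilon. \tag{1.2}
$$

Each ingredient has a history. The minimum is McShane's extension [11]. Its one-sided error bound is familiar in max-plus approximation and regression; see, e.g., [1], [2, Prop. 3], and [4, Thm. 2]. Shifting a one-sided approximation by half its error is a device of Cuninghame-Green [6] (see also [10, Thm. 4]), and Foucart corrects the largest sample in a similar way when estimating a maximum [7, Thm. 4]. The lower bound is the classical zero-data argument [3, 9]. Our contribution is to observe that these ideas give the exact complexity with no use of the central approximation; we have not seen the theorem proved this way.

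The entire proof is in subsection 2.1. The rest of section 2 compares it with the alternatives, and section 3 turns to optimization and integration.

## 2. Approximation Complexity.

Throughout, $\mathcal D$ is nonempty, $\mathbf L$ is arbitrary, and $\epsilon>0$. A *method* is a deterministic procedure that evaluates $f$ at finitely many points of $\mathcal D$ and then returns an answer. Each point, and the decision to stop, may depend on the values already seen. Samples are counted in the worst case over $f$, and the minimum of an empty set is $\infty$.

For points $x_1,\dots,x_M\in\mathcal D$, put

$$
\rho(x):=\min_j d(x,x_j).
$$

The $\epsilon$-balls about the points $\mathbf Lx_j$ cover $\mathbf L\mathcal D$ exactly when $\rho\le\epsilon$ on $\mathcal D$. Hence $N_\epsilon(\mathbf L\mathcal D)$ is the least $M$ for which $\rho\le\epsilon$ is possible.

### 2.1. The Shifted Envelope.

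**Theorem 2.1** (Hokanson and Constantine [8, Thm. 6.2]). *The least number of samples with which a method can return, for every $f\in\mathcal L(\mathcal D,\mathbf L)$, a function $\tilde f\in\mathcal L(\mathcal D,\mathbf L)$ with $|f-\tilde f|\le\epsilon$ on $\mathcal D$ is $N_\epsilon(\mathbf L\mathcal D)$.*

*Proof.* Every function of the form $\min_j[c_j+d(\cdot,x_j)]$ lies in $\mathcal L(\mathcal D,\mathbf L)$, since moving from $x$ to $x'$ changes each term, and hence their minimum, by at most $d(x,x')$. Both $\rho$ and the function $\tilde f$ in (1.2) have this form.

For the upper bound, sample at $N_\epsilon(\mathbf L\mathcal D)$ points with $\rho\le\epsilon$. The Lipschitz condition $|f(x_j)-f(x)|\le d(x,x_j)$ can be written as

$$
0\ \le\ f(x_j)+d(x,x_j)-f(x)\ \le\ 2d(x,x_j). \tag{2.1}
$$

Minimizing over $j$ and subtracting $\epsilon$ gives

$$
-\epsilon\ \le\ \tilde f(x)-f(x)\ \le\ 2\rho(x)-\epsilon\ \le\ \epsilon .
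$$

For the lower bound, run any successful method on the zero function, and let $x_1,\dots,x_M$ be its samples and $g$ its output. Here $M\ge1$, as no single output is within $\epsilon$ of every constant. The functions $\pm\rho$ belong to the class and vanish at each $x_j$, so they produce the same run and the same output. Therefore

$$
\rho\ \le\ \max\{|\rho-g|,\ |-\rho-g|\}\ \le\ \epsilon\quad\text{on }\mathcal D,
$$

and so $M\ge N_\epsilon(\mathbf L\mathcal D)$. $\square$

### 2.2. Comparison with the Central Approximation.

The proof in [8] first describes the set of possible values of $f(x)$ as an interval. It then uses the optimality of the midpoint of that interval [8, Lem. 6.1], and finally the claim that zero data are the hardest. Krieg and Ullrich [9] bound the width of the interval directly. The following table compares the upper bound in their argument with ours; the lower bounds use the same pair $\pm\rho$.

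| Step | Central approximation | Shifted envelope |
|---|---|---|
| Construction | upper envelope, lower envelope, and their mean | one envelope |
| Membership in the class | closure under minima, maxima, and means | closure under minima, already needed for $\rho$ |
| Error bound | enclose $f$, bound the error by half the gap, then bound the gap | minimize (2.1) over $j$ |

The classical proof is already short, so the saving in length is modest. The structural gain is that the upper bound needs no property of the class beyond the one the lower bound already uses. In particular, convexity of the class plays no role: the proof only adds, subtracts, and compares numbers.

For example, when $\epsilon$ is an integer, the proof applies word for word to integer-valued Lipschitz functions on a connected graph with its path metric. There the central approximation can leave the class: on a triangle with samples $0$ and $1$ at two vertices, it equals $1/2$ at the third.

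The shifted envelope does not interpolate the samples, and Theorem 2.1 does not ask it to. When an interpolant is wanted, applying (2.1) twice recovers the central approximation and its error bound, as shown in (3.2) below.

### 2.3. Linear Reconstruction.

One might hope to simplify further by replacing the minimum with a weighted sum of the samples, such as a partition of unity. This cannot prove the theorem, even in one dimension.

**Proposition 2.2.** *Let $\mathcal D=\{0,1,\dots,5\}$, $\mathbf L=1$, and $\epsilon=1$, so that $N_\epsilon(\mathbf L\mathcal D)=2$. No rule $\tilde f=f(x_1)w_1+f(x_2)w_2$, with fixed points $x_j$ and fixed functions $w_j$, meets the requirements of Theorem 2.1.*

*Proof.* Suppose such a rule exists. By the lower bound argument its points form a cover, so we may take $x_1=1$ and $x_2=4$. Applying the rule to large constants forces $w_1+w_2=1$. Put $b=w_2(2)$.

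The functions $|x-2|$ and $2-x$ both vanish at $2$, where the rule returns $1+b$ and $1-3b$ respectively. Neither number may exceed $1$, so $b=0$. Thus $\tilde f(2)=f(1)$ for every $f$, and by the reflected argument $\tilde f(3)=f(4)$. For $f(x)=x$ this gives $\tilde f(3)-\tilde f(2)=3$, so $\tilde f\notin\mathcal L(\mathcal D,\mathbf L)$. $\square$

## 3. Optimization and Integration.

The two companion results in [8] also follow from (2.1). The arguments in this section are essentially classical [12, 13, 15]; we include them to show in what sense each statement holds. Let $\mathcal D$ be compact and write $u_f(x):=\min_j[f(x_j)+d(x,x_j)]$. For any sample points and any $f\in\mathcal L(\mathcal D,\mathbf L)$, minimizing (2.1) gives

$$
0\le u_f-f\le2\rho. \tag{3.1}
$$

### 3.1. Optimization Complexity.

As in the proof of [8, Thm. 6.3], finding the maximum to within $\epsilon$ means sampling a point whose value is at least $\max f-\epsilon$. This convention matters, because the attainable error is halved if an arbitrary number may be returned [7, Thm. 4].

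**Theorem 3.1.** *The least number of samples with which a method can find the maximum of every $f\in\mathcal L(\mathcal D,\mathbf L)$ to within $\epsilon$ is $N_\epsilon(\mathbf L\mathcal D)$.*

*Proof.* If $\rho\le\epsilon$, then $f\le u_f\le\max_jf(x_j)+\epsilon$. Conversely, form $\rho$ from the points that a successful method samples on the zero function. The run on $\rho$ is the same and sees only zeros, so $\max\rho\le\epsilon$. $\square$

### 3.2. Integration Complexity.

The central approximation is $\bar f:=\frac12(u_f-u_{-f})$. By (3.1), both $u_f-f$ and $u_{-f}+f$ lie between $0$ and $2\rho$. Taking half their difference gives

$$
|\bar f-f|\le\rho. \tag{3.2}
$$

Thus $\bar f$ interpolates the samples. As the mean of two members of the class, it may also replace (1.2) in Theorem 2.1.

**Theorem 3.2.** *Among all quadrature rules using the values at given points $x_1,\dots,x_M$, the rule $\phi^*(f)=\int_{\mathcal D}\bar f$ has the smallest worst-case error over $\mathcal L(\mathcal D,\mathbf L)$. This error equals $\int_{\mathcal D}\rho$, which is at most $\epsilon\operatorname{vol}(\mathcal D)$ when $\rho\le\epsilon$.*

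*Proof.* Integrating (3.2) bounds the error of $\phi^*$ by $\int_{\mathcal D}\rho$. Any rule returns the same number for $\rho$ and $-\rho$, so it errs by at least $\int_{\mathcal D}\rho$ on one of them. $\square$

This proves [8, Thm. 6.4] when the competing rule uses the same points. If the competitor may choose other points, that statement is false. Take $\mathbf L=\mathbf I$, $\epsilon=1$, and let $\mathcal D$ be the closed upper half of the unit disk. The origin is the only one-point cover, since no other point is within distance $1$ of both $(1,0)$ and $(-1,0)$. With $e=(0,1)$, Theorem 3.2 shows that the node $te$ has error $E(t)=\int_{\mathcal D}\|x-te\|_2\,dx$. By dominated convergence,

$$
E'(0)=-\int_{\mathcal D}\frac{e^\top x}{\|x\|_2}\,dx=-1.
$$

Moving the node slightly into the domain therefore gives a strictly better rule.

## 4. Discussion.

The central approximation is optimal at every point and for every data set, which is more than the complexity theorem needs. For a uniform tolerance, it suffices that one envelope errs in a known direction by at most $2\epsilon$, since a constant shift then centers the error and preserves the Lipschitz matrix. The proof of Theorem 2.1 uses $\mathbf L$ only through the pseudometric $d$, so it holds on any nonempty pseudometric space, and in particular for Hölder classes with exponent at most one.

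## REFERENCES

[1] M. Akian, S. Gaubert, and A. Lakhoua, *The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis*, arXiv:math/0603619, 2006.

[2] F. Bach, *Max-plus matching pursuit for deterministic Markov decision processes*, arXiv:1906.08524, 2019.

[3] N. S. Bakhvalov, *On the optimality of linear methods for operator approximation in convex classes of functions*, USSR Comput. Math. Math. Phys., 11 (1971), pp. 244–249.

[4] G. Balázs, *Near-optimal delta-convex estimation of Lipschitz functions*, arXiv:2511.15615, 2025.

[5] G. Beliakov, *Interpolation of Lipschitz functions*, J. Comput. Appl. Math., 196 (2006), pp. 20–44.

[6] R. A. Cuninghame-Green, *Minimax Algebra*, Springer, Berlin, 1979.

[7] S. Foucart, *Learning the maximum of a Hölder function from inexact data*, arXiv:2509.25209, 2025.

[8] J. M. Hokanson and P. G. Constantine, *The Lipschitz matrix: A tool for parameter space dimension reduction*, preprint, 2019. Revised as *A Lipschitz matrix for parameter reduction in computational science*, arXiv:1906.00105, where Theorems 6.2–6.4 correspond to Theorems 2.3–2.5 and Corollary 2.6.

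[9] D. Krieg and M. Ullrich, *Approximation of functions: Optimal sampling and complexity*, arXiv:2602.02066, 2026.

[10] P. Maragos and E. Theodosis, *Tropical geometry and piecewise-linear approximation of curves and surfaces on weighted lattices*, arXiv:1912.03891, 2019.

[11] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc., 40 (1934), pp. 837–842.

[12] A. G. Sukharev, *Optimal strategies of the search for an extremum*, USSR Comput. Math. Math. Phys., 11 (1971), no. 4, pp. 119–137.

[13] A. G. Sukharev, *Best sequential search strategies for finding an extremum*, USSR Comput. Math. Math. Phys., 12 (1972), no. 1, pp. 39–59.

[14] A. G. Sukharev, *An optimal method for the construction of the best uniform approximations for a certain class of functions*, USSR Comput. Math. Math. Phys., 18 (1978), no. 2, pp. 21–31.

[15] A. G. Sukharev, *Optimal numerical integration formulas for some classes of functions of several variables*, Soviet Math. Dokl., 20 (1979), pp. 472–475.
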